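# Enumerating cells of arrangements and extreme points of zonotopes by pivoting on no-broken-circuit bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $V$ be a rational $d\times n$ matrix of rank $d$ without zero columns, and let $C$ be the set of cells of the central arrangement defined by its columns. Ferrez, Fukuda and Liebling enumerate $C$ in time $O(n\,LP(n,d)\,|C|)$ and space $O(nd)$, where $LP(n,d)$ is the cost of a linear program. We remove the factor $LP(n,d)$. Our algorithm takes time $O(n|C|)$, which is the size of the list of sign vectors, and space $O(nd)$. After $O(nd^2)$ preprocessing its delay is $O(n)$. A second algorithm lists the extreme points of the dual zonotope in time $O(n\log n+d^2(n+|C|))$ and space $O(n^2d^2)$, and so maximizes $\|Vx\|^2$ over binary vectors within the same bounds. Both algorithms are deterministic, allow arbitrary degeneracy, and treat $d$ as part of the input. Time is counted in arithmetic operations on numbers of polynomial length.

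## 1 Introduction

Given a rational $d\times n$ matrix $V$ of rank $d$, consider the convex quadratic problem

$$\max\ \|Vx\|^2\qquad\text{subject to } x\in\{0,1\}^n. \tag{1.1}$$

The maximum is attained at an extreme point of the zonotope $Z=V[0,1]^n$. These points correspond to the cells of the arrangement of hyperplanes orthogonal to the columns of $V$. We write $C$ for the set of sign vectors of the cells. For fixed $d$ one has $|C|=O(n^{d-1})$, so enumeration solves (1.1) in polynomial time, see [9]. With $d$ as a parameter the problem is W[1]-hard [4].

For fixed $d\ge3$, the whole arrangement can be built in time and space $O(n^{d-1})$ [8], and topological sweeping reduces the storage [7]. This is a worst case bound. A degenerate arrangement of the same rank may have only $O(n)$ cells.

Output-sensitive bounds begin with the reverse search of Avis and Fukuda [1]. Ferrez, Fukuda and Liebling [9, Theorem 4.1] improved it to time $O(n\,LP(n,d)\,|C|)$ and space $O(nd)$, where $LP(n,d)$ is the time for a linear program with $n$ inequalities in $d$ variables. Sleumer [18] obtained time $O(n|C|)$ for fixed $d$. The incremental method of Rada and Černý [16] solves fewer linear programs than reverse search but has the same asymptotic bounds. The algorithm of Deza and Pournin [5] also uses linear programming, while Dussault, Gilbert and Plaquevent-Jourdain [6] can replace it by a list of circuits, which may be exponentially long. We know of no earlier bound of $O(n)$ per cell for variable $d$. For degenerate arrangements we know of no earlier bound per cell that is independent of $n$, even for each fixed $d$.

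This article gives one bound of each kind. In Section 3 we list $C$ in time $O(n|C|)$ and space $O(nd)$, with delay $O(n)$ after preprocessing. The time is optimal when each sign vector is written in full. An extreme point of $Z$ has only $d$ coordinates, and in Section 4 we list these points in time $O(n\log n+d^2(n+|C|))$ and space $O(n^2d^2)$. For fixed $d$ this time is linear in the output, apart from one initial sort. A variant needs only $O(nd^2)$ space and takes $O(d^3+d^2\log n)$ time per point.

Both algorithms generate the cells from no-broken-circuit bases, as explained in Section 2. Such correspondences are known. The closest to ours is the active bijection of Gioan and Las Vergnas [12, 13], see also [11], and Lemma 2.1 is a variant of their full optimality criterion. Our contribution is to traverse the bases and recover the cells at the stated cost, although a single update of a full tableau already costs order $nd$.

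Throughout, time counts arithmetic operations and comparisons, and space counts stored numbers. All numbers have encoding length polynomial in that of $V$. Constants in $O(\cdot)$ are absolute unless $d$ is said to be fixed.

## 2 Zonotopes, cells and bases

Let $v^1,\dots,v^n$ be the columns of $V$, and let $[n]=\{1,\dots,n\}$.

**Assumption (Rank).** The matrix $V$ has rank $d$ and no zero column.

For cell enumeration this loses nothing, since zero columns and dependent rows can be removed in time $O(nd^2)$. Parallel columns are allowed.

A vector $s\in\{+1,-1\}^n$ is a *cell* if some $y\in\mathbb R^d$ satisfies $s_j(v^j,y)>0$ for all $j$. By the duality of zonotopes and arrangements [9, Section 3], the formula

$$z(s)=\sum_{j:\,s_j=+1}v^j=\frac12\Big(\sum_j v^j+\sum_j s_jv^j\Big) \tag{2.1}$$

defines a bijection from $C$ to the extreme points of $Z$.

### The basis of a cell

A *basis* is a set $B\subseteq[n]$ indexing a basis of $\mathbb R^d$. Its *tableau* $(t_{bj})$ is given by $v^j=\sum_{b\in B}t_{bj}v^b$. We record the first nonzero entry of each nonbasic column and of each row:

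$$\pi(j)=\min\{b\in B: t_{bj}\ne0\},\qquad \varepsilon(j)=\operatorname{sign}t_{\pi(j),j}\qquad(j\notin B),$$

$$\pi(b)=\min\{j\in[n]: t_{bj}\ne0\},\qquad \varepsilon(b)=\operatorname{sign}t_{b,\pi(b)}\qquad(b\in B).$$

The basis is a *no-broken-circuit (NBC) basis* if $\pi(j)<j$ for every $j\notin B$. For $b\in B$ we always have $\pi(b)\le b$. We call $b$ *free* if $\pi(b)=b$; the usual matroid term is internally active.

A sign vector $s$ is *compatible* with an NBC basis $B$ if

$$s_j=\varepsilon(j)\,s_{\pi(j)}\qquad\text{for all } j\in[n]. \tag{2.2}$$

The signs of the free elements are arbitrary, and each other sign is determined by an earlier one. Thus a basis with $\iota$ free elements has $2^\iota$ compatible vectors, and each is obtained from $\pi$ and $\varepsilon$ in time $O(n)$. The index $1$ is a free element of every NBC basis.

**Lemma 2.1** *A sign vector is a cell if and only if it is compatible with an NBC basis. This basis is unique.*

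**Proof.** Replacing each $v^j$ by $s_jv^j$ preserves $\pi$ and multiplies $\varepsilon(j)$ by $s_js_{\pi(j)}$. We may therefore assume that $s$ is all positive, so that (2.2) says that $\varepsilon$ is all positive. For $\delta>0$ consider the linear program

$$\min\ \sum_j\delta^j(v^j,y)\qquad\text{subject to }(v^j,y)\ge\delta^j\quad(j\in[n]).$$

At the basic solution of any basis $B$, the slack of $j\notin B$ and the dual multiplier of $b\in B$ are, respectively,

$$\sum_{b\in B}t_{bj}\delta^b-\delta^j\qquad\text{and}\qquad\sum_jt_{bj}\delta^j .$$

These are finitely many nonzero polynomials in $\delta$. Choose $\delta$ so small that each has the sign of its lowest order term. The slack is then positive exactly when $\pi(j)<j$ and $\varepsilon(j)=+1$, and the multiplier is positive exactly when $\varepsilon(b)=+1$. Hence $B$ is primal and dual feasible if and only if it is an NBC basis compatible with $s$.

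If such a basis exists, its basic solution shows that $s$ is a cell. Conversely, if $s$ is a cell, the program is feasible by scaling. Its objective is positive on the feasible set and $V$ has rank $d$, so it has a primal and dual feasible basis $B$. All multipliers of $B$ are positive, so the optimal point is unique. All slacks outside $B$ are positive, so $B$ is the set of constraints tight at that point. ∎

The linear program serves only in this proof. It remains to enumerate the NBC bases.

### Stems and exchanges

For $I\subseteq[n]$, let $\operatorname{cl}(I)$ be the set of indices of the columns in the span of the columns of $I$. We abbreviate $I\cup\{j\}$ to $I+j$ and $I\setminus\{j\}$ to $I-j$. Two indices $j,j'\notin\operatorname{cl}(I)$ are in the same *class* of $I$ if $\operatorname{cl}(I+j)=\operatorname{cl}(I+j')$. The least element of a class is its *leader*. If $I\subseteq I'$, every leader for $I'$ is a leader for $I$.

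Let $\mathcal B(I)$ be the set of NBC bases whose $|I|$ largest elements form $I$. We call $I$ a *stem* if $\mathcal B(I)\ne\emptyset$. The empty set is a stem, and we put $\min\emptyset=n+1$.

For a stem $I$, scan $j=1,\dots,n$ and keep $j$ if it is outside the closure of $I$ and the indices already kept. Let $P(I)$ be the set of indices kept, and put

$$B(I)=I\cup P(I),\qquad L(I)=\{e<\min I:\ e\text{ is a leader for }I,\ e\notin P(I)\}.$$

**Lemma 2.2** *Let $I$ be a stem, $P=P(I)$ and $B=B(I)$. Let $t,\pi,\varepsilon$ refer to $B$.*

1. *The basis $B$ is the unique member of $\mathcal B(I)$ in which all elements outside $I$ are free.*
2. *Let $e\in L(I)$, and let $p$ be the largest element of $P$ with $t_{pe}\neq0$. Then $p<e$, the basis $B_e=B-p+e$ belongs to $\mathcal B(I)$, and all elements of $P-p$ are free in $B_e$.*
3. *The data $\pi',\varepsilon'$ of $B_e$ satisfy $\pi'(e)=p$ and $\varepsilon'(e)=\operatorname{sign}t_{pe}$. For $b\in B-p$,*
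$$(\pi'(b),\varepsilon'(b))=\begin{cases}(p,\,-\operatorname{sign}(t_{be}/t_{pe}))&\text{if }t_{be}\ne0\text{ and }\pi(b)>p,\\ (\pi(b),\varepsilon(b))&\text{otherwise.}\end{cases}$$

**Proof.** 1. Each $v^j$ is spanned by $I$ and the elements of $P$ that are at most $j$. So $t_{qj}=0$ whenever $q\in P$ and $j<q$, and every $q\in P$ is free. Since $\mathcal B(I)\neq\emptyset$, the set $I$ together with the indices below $\min I$ spans $\mathbb R^d$. Hence $P$ lies below $\min I$.

Let $j\notin B$. If $j\in\operatorname{cl}(I)$, its expansion is the same in every basis containing $I$, so $\pi(j)<j$ because $I$ is a stem. Otherwise $t_{qj}\neq0$ for some $q\in P$, and $\pi(j)\le q<j$. Thus $B\in\mathcal B(I)$.

Finally, suppose that all elements of $P'$ are free in a basis $I\cup P'$. Then each $v^j$ is spanned by $I$ and the elements of $P'$ that are at most $j$, so the scan keeps exactly $P'$.

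2 and 3. The element $p$ exists because $e\notin\operatorname{cl}(I)$, and $p<e$ because $p$ is free. The tableau of $B_e$ is

$$t'_{ej}=\frac{t_{pj}}{t_{pe}},\qquad t'_{bj}=t_{bj}-\frac{t_{be}}{t_{pe}}\,t_{pj}\quad(b\in B-p). \tag{2.3}$$

Row $p$ begins with $t_{pp}=1$, and $t_{bp}=0$ for $b\ne p$. This gives statement 3. If $q\in P-p$ and $t_{qe}\neq0$, then $\pi(q)=q<p$. So all of $P-p$ remains free.

To check the NBC condition, let $j\notin B_e$. The case $j\in\operatorname{cl}(I)$ is as before. If $t'_{qj}\ne0$ for some $q\in P-p$, then $\pi'(j)\le q<j$. In the remaining case $j$ is in the class of $e$, and $\pi'(j)\le e<j$ because $e$ is its leader. ∎

For $e\in L(I)$ put $I_e=\{b\in B_e:b\ge e\}$. By Lemma 2.2 this is a stem, $B(I_e)=B_e$, and $P(I_e)$ consists of the elements of $P-p$ below $e$.

**Lemma 2.3** *Let $I$ be a stem with $|I|<d$.*

1. *For $e<\min I$, the set $I+e$ is a stem if and only if $e=\max P(I)$, or $e\in L(I)$ and $e>\max P(I)$.*
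2. *The set $\mathcal B(I)$ is the disjoint union of $\{B(I)\}$ and the sets $\mathcal B(I_e)$, $e\in L(I)$.*

**Proof.** 1. Sufficiency is shown by the bases $B(I)$ and $B_e$. Conversely, take a basis in $\mathcal B(I+e)$. Any $j\neq e$ in the class of $e$ is nonbasic and has $\pi(j)=e$, so $e$ is a leader. Moreover $I\cup\{1,\dots,e\}$ spans $\mathbb R^d$, so $e\ge\max P(I)$.

2. Let $B'\in\mathcal B(I)$ differ from $B=B(I)$. Let $e$ be the largest element of their symmetric difference, and let $I'\supseteq I$ be their common part above $e$. Then $B(I')=B$ by Lemma 2.2(1). Statement 1 applied to $I'$ gives $\max(B'\setminus I')\ge\max(B\setminus I')$. Hence $e\in B'\setminus B$, and $e$ is a leader for $I'$ and therefore for $I$. So $e\in L(I)$, $I_e=I'+e$ and $B'\in\mathcal B(I_e)$.

Conversely, every member of $\mathcal B(I_e)$ lies in $\mathcal B(I)$, and $e$ is the largest element in which it differs from $B$. This also proves disjointness. ∎

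## 3 Cell enumeration with linear delay

**Theorem 3.1** *For any rational $d\times n$ matrix $V$ satisfying the Rank Assumption, $C$ can be listed without repetition in time $O(n|C|)$ and space $O(nd)$. After $O(nd^2)$ preprocessing, the time between consecutive outputs is $O(n)$.*

The algorithm follows the recursion of Lemma 2.3(2). At a stem $I$ with $|P(I)|=k$, each basis $B_e$ has at least $2^{k-1}$ compatible vectors. We can therefore afford to update the $k$ tableau rows indexed by $P(I)$. We cannot afford the other rows, but by Lemma 2.2(3) only their entries in the pivot column are needed.

We use two global arrays, both initialized from the tableau of $B(\emptyset)$.

- The array $R$ stores rows. During the call for $I$, and outside its pivots, $R[q]$ is row $q$ of the tableau of $B(I)$ for each $q\in P(I)$. Note that $P(I)\subseteq P(\emptyset)$.
- The array $S$ stores columns. The entry $S[j]$ is the coordinate vector of $v^j$ in one of the bases on the current recursion path. In an exchange, the entering element takes the position of the leaving one.

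By (2.3), a single column can be *converted* from the basis of a call to the basis of its subcall, or back, in time $O(d)$ if the pivot column is known.

Suppose that $S[e]$ refers to $B(I)$. The operation Pivot$(e)$ finds $p$ and applies (2.3) to the rows $R[q]$, $q\in P(I)-p$. It leaves $R[p]$ unchanged. It also computes a new copy of $\pi,\varepsilon$ for $B_e$. For basic elements it uses Lemma 2.2(3). For nonbasic elements of $\operatorname{cl}(I)$, recognized by their zero entries in the rows of $P(I)$, nothing changes. For any other nonbasic element the first nonzero entry lies in a row of $P(I)-p+e$, since these indices precede $I$, and those rows are available.

The operation Unpivot$(e)$ adds back the same multiples of $R[p]$. Each of the two operations takes time $O(nk)$.

The algorithm reports the $2^d$ vectors compatible with $B(\emptyset)$ and then calls Visit$(\emptyset)$. In this first call the conversions are omitted.

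```
procedure Visit(I);
  mark each column with at most one nonzero entry in the rows of P(I);
  L := empty list;
  while some column j < min I is unmarked do
    e := the least such column;  append e to L;
    mark each column proportional to column e in the rows of P(I);
    convert S[e] from the basis of the caller to B(I);
    Pivot(e);  report the vectors compatible with B_e having s_1 = +1;
    Visit(I_e);
    Unpivot(e)
  endwhile;
  for each e in L do
    Pivot(e);  report the vectors compatible with B_e having s_1 = -1;
    Unpivot(e);
    convert S[e] back to the basis of the caller
  endfor.
```

Half of the output is postponed so that the restoration of $S$ is accompanied by reports. Postponing output, and the queue used below, are standard devices for reducing delay, see Uno [19].

**Proof of Theorem 3.1.** *Correctness.* The rows of $P(I)$ give the coordinates of the columns modulo the span of $I$. So the initial marks cover exactly $\operatorname{cl}(I)$ and the classes of the elements of $P(I)$. These elements are free and hence are leaders. The while loop therefore finds the elements of $L(I)$ in increasing order.

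By induction, each call leaves $R$ and $S$ as it found them. The subcall for $I_e$, including its descendants, changes only rows in $P(I_e)$ and columns $S[f]$ with $f<e$. Thus $R[p]$ and the pivot column $S[e]$ remain available throughout it.

We must check that each $S[f]$, $f\in L(I_e)$, refers to $B(I)$ when this subcall starts. Such an $f$ is a leader for $I$, is less than $e$, and is not in $P(I)-p$. There are two cases.

- If $f\in L(I)$, then $S[f]$ was converted in an earlier iteration.
- If $f=p$, then $f$ has kept its original position in every basis from $B(\emptyset)$ to $B(I)$. No active call has converted $S[f]$, so it is still the correct unit vector.

Lemmas 2.3(2) and 2.1 now show that each cell is reported exactly once.

*Space.* The arrays $R$ and $S$ have $O(nd)$ entries. The recursion has depth $O(d)$ and each call stores $O(n)$ further items. Every entry of $R$ or $S$ is an entry of a tableau, and hence a quotient of two minors of $V$.

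*Time.* Divide the execution after preprocessing into consecutive *rounds*, one for each report instruction. A round of the while loop extends through the initial marking in Visit$(I_e)$, and through that whole call if $L(I_e)$ is empty. The Unpivot after the subcall belongs to the next round of Visit$(I)$. That round exists because the for loop is still to come. A round of the for loop extends to the end of its iteration.

A round of Visit$(I)$ does $O(nk)$ work apart from reporting, since $|P(I_e)|<k$. It reports at least $2^{k-2}\ge k/2$ vectors, in time $O(n)$ each. The initial report and the initial marking in Visit$(\emptyset)$ form one more round, with $k=d$. Thus a round that reports $r$ vectors takes time $O(nr)$. Preprocessing is Gaussian elimination and takes time $O(nd^2)=O(n2^d)$. Since $2^d\le|C|$, the total time is $O(n|C|)$.

*Delay.* A part of a round in which $r$ vectors are reported takes time $O(n(r+d))$. Any interval of the execution consists of complete rounds and at most two parts of rounds. So there is an absolute constant $c$ such that an interval with $r$ reports has at most $cn(r+2d)$ steps.

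Send the reports to a queue of capacity $2d+1$, which takes space $O(nd)$. First run the procedure until the queue is full or the procedure ends. This takes time $O(nd)$. Then repeat the following step: output one vector from the queue, and run the procedure for $cn$ steps, stopping early if the queue fills or the procedure ends.

Suppose that $m$ repetitions have been completed since the queue was last full, and that the procedure has not ended. It has then run for $cnm$ steps and reported at least $m-2d$ vectors. The queue holds at least $(2d+1)-m+(m-2d)=1$ vector, so the next output is available. Each repetition takes time $O(n)$. ∎

## 4 Extreme point enumeration of a zonotope

Applying (2.1) to each sign vector would cost $O(nd)$ per extreme point. We avoid this by adding up the generators of a class once and then treating the class as a single generator.

**Theorem 4.1** *For any rational $d\times n$ matrix $V$ satisfying the Rank Assumption, the extreme points of $Z$ can be listed without repetition*

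1. *in time $O(n\log n+d^2(n+|C|))$ and space $O(n^2d^2)$, or*
2. *in time $O(n\log n+d^2n+(d^3+d^2\log n)|C|)$ and space $O(nd^2)$.*

We traverse the *tree of stems* depth first. Its root is $\emptyset$, the children of $I$ are the stems $I+e$ described in Lemma 2.3(1), and its leaves are the NBC bases. The main task is to pass from the classes of a stem to those of its children.

### Classes as points in the plane

We begin with a change of coordinates known from rank condensers and matroid truncation [10, 15]. For this step only, scale $V$ to be integral. Let $M$ be the largest $\ell_1$-norm of a column, and put

$$f_j(x)=\sum_{a=1}^dV_{aj}x^a,\qquad\tau=(dM)^d+2,\qquad w^j=\big(f_j(\tau),f_j(\tau^2),\dots,f_j(\tau^d)\big).$$

The map $v^j\mapsto w^j$ is linear. The vectors $w^j$ have polynomial encoding length and are computed in time $O(nd^2)$.

**Lemma 4.2** *Let $J\subseteq[n]$ have size $h\le d$. The vectors $v^j$, $j\in J$, are independent if and only if the first $h$ coordinates of the vectors $w^j$, $j\in J$, form a nonsingular matrix.*

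**Proof.** A dependence among the $v^j$ carries over to the $w^j$. Suppose the $v^j$ are independent, and let $D(x)=\det(f_j(x^i))_{1\le i\le h,\,j\in J}$. An invertible linear change among the $f_j$ gives them distinct degrees $a_1<\dots<a_h$. The term of a permutation $\sigma$ in the determinant then has degree $\sum_i i\,a_{\sigma(i)}$, which only the identity maximizes. Hence $D\ne0$. Its coefficients are integers of absolute value at most $h!M^h\le(dM)^d$. By Cauchy's bound on the roots, $D(\tau)\ne0$. ∎

Let $I$ be a stem and $k=d-|I|\ge1$. By Lemma 4.2, there is a unique vector in $w^j+\operatorname{span}\{w^b:b\in I\}$ whose first $|I|$ coordinates vanish. Let $w^j_I\in\mathbb R^k$ consist of its remaining coordinates. For a set $J$ of size $h\le k$ disjoint from $I$, the same lemma and block elimination give:

> (∗) The set $I\cup J$ is independent if and only if the first $h$ coordinates of the vectors $w^j_I$, $j\in J$, form a nonsingular matrix.

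Within a class $X$ the vectors $w^j_I$ are proportional. By (∗) with $h=1$ we can write

$$w^j_I=\alpha_ju_X\quad(j\in X),\qquad\alpha_j\neq0,\qquad u_X=(1,x_X,y_X,\dots).$$

For $k\ge2$ we identify $X$ with the point $(x_X,y_X)$, taking $y_X=0$ if $k=2$. By (∗) with $h=2$, these points have distinct $x$-coordinates. A *connecting line* is a line through at least two of them.

A *flat* is a set of the form $\operatorname{cl}(J)$. The points correspond to the flats of rank $|I|+1$ containing $I$. By (∗) with $h=3$, the connecting lines correspond to the flats of rank $|I|+2$ containing $I$, and incidence corresponds to inclusion. For $k=2$ this holds trivially.

The *record* of a class $X$ consists of $u_X$, its leader $b$, the sign $\eta_X=\operatorname{sign}\alpha_b$, and the vector

$$g_X=\sum_{j\in X}(\operatorname{sign}\alpha_j)\,v^j .$$

At each stem we keep the records in order of increasing $x$-coordinate.

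Let $k\geq2$, let $I+e$ be a child, and let $X$ be the class of $e$. For $j$ in another class $X'$, the vector $w^j_{I+e}$ is $\alpha_j(u_{X'}-u_X)$ with its initial zero removed. Therefore the classes of $I+e$ correspond to the connecting lines through $X$. The class $Y$ of such a line $\ell$ is the union of the classes $X'\ne X$ on $\ell$, and each $\alpha_j$ is multiplied by $x_{X'}-x_X$. In particular,

$$g_Y=\sum_{X'\in\ell,\ x_{X'}>x_X}g_{X'}-\sum_{X'\in\ell,\ x_{X'}<x_X}g_{X'}. \tag{4.1}$$

Let $X'\neq X$ be the class on $\ell$ with the least leader. Then $Y$ has this leader, and $\eta_Y=\eta_{X'}\operatorname{sign}(x_{X'}-x_X)$. The vector $u_Y$ is $(u_{X'}-u_X)/(x_{X'}-x_X)$ without its initial zero.

For $k\geq3$ it follows that $x_Y$ is the slope of $\ell$. So the order needed at the child is the order of the connecting lines around $X$.

### Connecting lines

Consider $N\ge2$ points in the plane with distinct $x$-coordinates. Let $K$ be the number of incidences between the points and their connecting lines, so that $N\le K\le N^2$. Call a line *rich* if it is a connecting line with more than $2N/3$ of the points. We have

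$$K\ge N(N+3)/3\quad\text{if no line is rich},\qquad K\ge t(N-t)\quad\text{if a rich line misses $t$ points}. \tag{4.2}$$

The first bound is Langer's inequality [14, Proposition 11.3.1], see [21, Theorem 1.1]. The second holds because each of the $t$ points lies on at least $N-t$ connecting lines. In the second case it follows that $N(t+1)=O(K)$.

**Lemma 4.3** *Suppose the points are given in order of increasing $x$-coordinate.*

1. *In time $O(K)$ and space $O(N)$ one can find a rich line or decide that there is none.*
2. *In time and space $O(K)$ one can list the points on each connecting line in order of $x$-coordinate, and the connecting lines through each point in order of slope.*

**Proof.** 1. Test the lines through the disjoint pairs of points $(1,2),(3,4),\dots$ in turn, in time $O(N)$ each. If a rich line misses $t<N/3$ points, there are at least $t+1$ pairs, and one of the first $t+1$ lies on it. Otherwise the search takes time $O(N^2)$. By (4.2), the time is $O(K)$ in both cases.

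2. Dualize a point $(x,y)$ to the line $\{(a,xa-y):a\in\mathbb R\}$. The connecting lines become the vertices of the dual arrangement, and the slope of a connecting line is the abscissa of its vertex. All required lists can be read from the planar map of this arrangement, which has size $O(K)$.

A line can be inserted in an arrangement of at most $N$ lines in time $O(N)$, with concurrent lines allowed [3, 8]. If no line is rich, insert all lines in time $O(N^2)$. Otherwise the duals of the points on the rich line are concurrent and already sorted by slope. Write down their arrangement in time $O(N)$ and insert the other $t$ lines in time $O(Nt)$. Again (4.2) applies. ∎

### The total number of incidences

For a stem $I$ with $|I|\le d-2$, let $K(I)$ be the number of incidences in its point set. Let $K'(I)$ count only the incidences on *used* lines, by which we mean the lines through the class of $e$ for some child $I+e$.

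**Lemma 4.4** *There are at most $|C|$ stems, and*

$$\sum_IK(I)\le d^2|C|,\qquad\sum_IK'(I)\le2d\,|C|.$$

**Proof.** For a flat $F$, let $\mu(F)$ be the number of NBC bases of the columns in $F$. This is the absolute value of the Möbius function of the lattice of flats at $(\emptyset,F)$ [2, 17]. Write $F\lessdot G$ if $F\subset G$ are flats whose ranks differ by one. We use the theorems of Zaslavsky [20] and of Weisner (see [17]) in the form

$$\sum_F\mu(F)=|C|,\qquad\sum_{F\lessdot G,\ a\notin F}\mu(F)=\mu(G)\quad\text{for each flat $G$ and each }a\in G. \tag{4.3}$$

Sum the second identity over the elements $a$ of a basis of $G$. Every $F\lessdot G$ misses one of them, so

$$\sum_{F\lessdot G}\mu(F)\le d\,\mu(G). \tag{4.4}$$

A stem is an NBC basis of its closure. So at most $\mu(F)$ stems have closure $F$, which proves the first claim. The incidences of such a stem are the chains $F\lessdot G\lessdot H$. Two applications of (4.4) give

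$$\sum_IK(I)\le\sum_H\sum_{G\lessdot H}\sum_{F\lessdot G}\mu(F)\le d^2\sum_H\mu(H)=d^2|C|.$$

Now let $H$ correspond to a used line of $I$, and let $F=\operatorname{cl}(I)$. The NBC condition gives $\min F=\min I$, while $H$ contains an index below $\min I$. Hence $\min H\notin F$. There are at least two flats $G$ with $F\lessdot G\lessdot H$, and exactly one contains $\min H$. So at least half of the incidences on the line have $\min H\notin G$. By (4.4) and then (4.3),

$$\sum_IK'(I)\le2\sum_H\ \sum_{G\lessdot H,\ \min H\notin G}\ \sum_{F\lessdot G}\mu(F)\le2d\sum_H\mu(H)=2d\,|C|.\qquad∎$$

### The algorithm

**Proof of Theorem 4.1.** The records at the root are obtained by one sort, in total time $O(nd^2+n\log n)$. We also compute the tableau of $B_0=B(\emptyset)$.

*Bases.* At a stem $I$ we keep $P(I)$ and the $d$ columns of the tableau of $B(I)$ indexed by $B_0$. The children are identified from the leaders and $\max P(I)$ by Lemma 2.3(1). For the child with $e=\max P(I)$ the basis does not change. For any other child it becomes $B_e$. Column $e$ of the current tableau is a combination of the stored columns, with coefficients from the tableau of $B_0$. So the pivot column and the update (2.3) take time $O(d^2)$. By Lemma 4.4 the total is $O(d^2|C|)$.

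*Output.* Consider a leaf $B=\{b_1>\dots>b_d\}$. A column outside $B_0$ is a combination of earlier columns, so it cannot contain the first nonzero entry of a row. Hence $\pi(b)\in B_0$ for all $b\in B$. It follows that $B\cup B_0$ is closed under $\pi$, and that the stored columns determine $\pi$ and $\varepsilon$ on this set in time $O(d^2)$. The restrictions of the compatible vectors to $B\cup B_0$ can then be listed in time $O(d)$ each.

Let $X_i$ be the class of $b_i$ at the stem $\{b_1,\dots,b_{i-1}\}$. Its record is on the recursion stack. The sets $X_i$ partition $[n]$. For $j\in X_i-b_i$ we have $\pi(j)=b_i$ and $t_{b_ij}=\alpha_j/\alpha_{b_i}$, where $\alpha$ refers to that stem. So every compatible vector $s$ satisfies

$$\sum_js_jv^j=\sum_{i=1}^ds_{b_i}\,\eta_{X_i}\,g_{X_i}.$$

With $\sum_jv^j$ precomputed, (2.1) gives $z(s)$ in time $O(d^2)$. By Lemma 2.1 each extreme point is produced once.

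It remains to compute the records of the children of each stem $I$ with $|I|\le d-2$. The two statements differ only here.

*Statement 1.* Apply Lemma 4.3(2). Along each used line, store the prefix sums of the vectors $g_X$ and the two classes with the least leaders. This takes time $O(K(I)+dK'(I))$. Each record of a child can now be formed in time $O(d)$ by (4.1), and the records are obtained in the required order. Distinct records of children correspond to distinct incidences on used lines, so they too cost $O(dK'(I))$. By Lemma 4.4, the sum over all stems is $O(d^2|C|)$. Each of the $O(d)$ active stems uses space $O(n^2d)$.

*Statement 2.* Apply only Lemma 4.3(1). If there is a rich line, missing $t$ of the $N$ points, store prefix sums and the two least leaders for that line alone. Treat the children one at a time.

- If the point $X$ of the child is on the rich line, sort the slope of that line together with the slopes from $X$ to the $t$ remaining points. Form the record of the rich line from the prefix sums, and the others directly from (4.1). This takes time $O((t+1)(d+\log n))$.
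- For any other child, sort all $N-1$ slopes and use (4.1) directly, in time $O(N(d+\log n))$.

The cost at $I$ is $O(N(t+1)(d+\log n))$ if there is a rich line, and $O(N^2(d+\log n))$ otherwise. By (4.2) both are $O(K(I)(d+\log n))$, and Lemma 4.4 gives the time bound. Each active stem uses space $O(nd)$.

In both versions the stored coordinates are quotients of minors of $V$ or of $(w^1,\dots,w^n)$, signed sums of entries of $V$, or expressions of bounded size in these. They therefore have polynomial encoding length. ∎

**Corollary 4.5** *Under the Rank Assumption, problem (1.1) can be solved within either pair of bounds of Theorem 4.1. For fixed $d$ these are time $O(n\log n+|C|)$ with space $O(n^2)$, and time $O((n+|C|)\log n)$ with space $O(n)$.*

**Proof.** Evaluate $\|z(s)\|^2$ at each extreme point. For the best one, retain the basis $B$ and the signs on $B$. At the end, compute the tableau of $B$ in time $O(nd^2)$, recover $s$ from (2.2), and return $x_j=(1+s_j)/2$. ∎

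## 5 Concluding Remarks

For sign vectors written in full, the time bound of Theorem 3.1 equals the size of the output and its space bound equals the size of the input. For extreme points, a factor $d$ remains between the cost per point in Theorem 4.1(1) and the size of a point. We do not know whether it can be removed. Nor do we know whether the time of Theorem 4.1(1) and the space of Theorem 4.1(2) can be achieved together.

The bounds count arithmetic operations, and we have not implemented the algorithms. The method of Section 3 works only with tableau entries of $V$. The change of coordinates in Section 4 produces considerably longer numbers, and its effect on running times in exact arithmetic would have to be measured.
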